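\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\LMO}{\mathsf{LMO}}
\newcommand{\ROFW}{\textsf{ROFW}}
\newcommand{\Over}{\mathsf{Overshoot}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Sp}{S_{\mathrm{P}}}
\newcommand{\Sd}{S_{\mathrm{D}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accelerated Convergence of Randomized Frank--Wolfe\\ on Arbitrary Convex Sets}
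\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a randomized Frank--Wolfe method minimizes a smooth convex function over an arbitrary compact convex set in $\R^d$ at the rate $\widetilde O(dM/k^2)$, where $M$ is the curvature constant.
Each iteration moves toward one extreme point, and uses one gradient and logarithmically many function values and linear minimizations.
The method stores a constant number of vectors.
For general sets, the best rate previously known at this cost was $O(M/k)$, which is optimal during the first $d$ iterations.
Our guarantee holds for the last iterate, comes with a computable certificate, and requires neither strong convexity nor knowledge of $M$.
For objectives with curvature of order $p\in(1,2]$, the same method has rate $\widetilde O(dM/k^p)$.
We also prove that no sequence of partial steps toward extreme points has a better asymptotic rate, in either $d$ or $k$, apart from logarithmic factors.
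The method alternates primal and dual line searches that overshoot the minimum by a random amount.
Overshooting makes the steps long, and a volume argument shows that its accumulated cost is nearly linear in the dimension and only logarithmic in the number of steps.
\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}
\clearpage

\section{Introduction}

Many problems in machine learning ask for the minimum of a convex function over a set on which linear optimization is much easier than projection.
Examples include boosting, structured prediction, low-rank estimation, and the training of infinitely wide two-layer networks \cite{Jag13,Bac17}.
We write such a problem as
\[
    f^\star=\min_{x\in\cC}f(x),
\]
where $\cC\subset\R^d$ is compact and convex, and is accessed through a \emph{linear minimization oracle} $\LMO(y)\in\arg\min_{s\in\cC}\ip{y}{s}$.
The Frank--Wolfe method \cite{FW56} solves it by steps of the form
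\begin{equation}\label{eq:FW}\tag{\textsf{FW}}
    x_k=x_{k-1}+\gamma_k(s_k-x_{k-1}),
\end{equation}
where $s_k$ is an answer of the oracle.
Outside the oracles, a step takes $O(d)$ time and memory.
In this paper we ask whether a method with steps this cheap can converge at the rate $1/k^2$ of accelerated gradient descent.

Two classical results frame the question.
We denote by $M$ the curvature constant of $f$ on $\cC$, which is at most $L\cdot\operatorname{diam}(\cC)^2$ when $f$ is $L$-smooth.
\begin{itemize}
    \item The Frank--Wolfe method has error $O(M/k)$ on every compact convex set \cite{FW56,Jag13}.
    \item On the simplex, every method that outputs a convex combination of $k\le d/2$ oracle answers has error $\Omega(M/k)$ \cite{Jag13,Lan13}.
\end{itemize}
The second result excludes a dimension-free accelerated rate.
It says nothing about $k>d$, and the best rate of order $1/k^2$ that it permits is $dM/k^2$.
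The classical method with exact line search does not attain this rate: even in a fixed dimension, it can zigzag toward a face with error essentially $1/k$ \cite{CC68}.

Faster rates are known when the set has additional structure.
They include polynomial rates on strongly convex sets, linear rates on polytopes, and local acceleration on polytopes \cite{DCP20}.
Table~\ref{tab:prior} lists representative results; see \cite{Pok26a} for a recent overview, and \cite{GL26,Pok26b} for lower bounds on structured sets.
The constants in these rates depend on quantities such as the curvature of the boundary or the pyramidal width, and cannot be bounded in terms of $d$ and $M$.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\textbf{Reference} & \textbf{Set $\cC$} & \textbf{Objective $f$} & \textbf{Rate}\\
\midrule
\cite{FW56,Jag13,LZ16} & arbitrary & smooth & $1/k$\\
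\cite{Nes18} & arbitrary & curvature of order $p$ & $1/k^{p-1}$\\
\cite{GH15} & strongly convex & smooth, strongly convex & $1/k^2$\\
\cite{Opt26} & strongly convex & smooth, strongly convex & $1/k^4$\\
\cite{Bac21,WKP23} & polytope & smooth, nondegenerate optimum & $1/k^2$ eventually\\
\cite{LJ15,GH16} & polytope & smooth, strongly convex & linear\\
\bottomrule
\end{tabular}
\caption{Error after $k$ linear minimizations in prior work. Constants are omitted.}
\label{tab:prior}
\end{table}

On a general set, one can obtain a logarithmic dependence on the accuracy from cutting-plane methods \cite{LSW15,JLSW20}.
These maintain a $d\times d$ matrix, and the fastest use on the order of $d^3$ arithmetic operations.
The affine-invariant accelerated method of \cite{dAGJ18} needs a prox-function adapted to $\cC$ and the ability to minimize it over $\cC$.
Closest to our method are the Frank--Wolfe variants that call the oracle at an average of past gradients \cite{Lan13,Nes18,LSG21}.
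Their guarantee on a general set is again $O(M/k)$.
To our knowledge, it has remained open whether a method with linear time and memory per oracle call attains a rate $\operatorname{poly}(d)\cdot M/k^{1+c}$ on all convex sets, for any $c>0$.

\subsection{Randomized Overshoot Frank--Wolfe}\label{sec:alg}

We call our method \emph{Randomized Overshoot Frank--Wolfe} (\ROFW) and state it in Algorithm~\ref{alg:main}.
The statement uses units in which the starting point is $0$, $f(0)=0$, the set $\cC$ lies in the unit ball, and $\|\nabla f\|\le1$; see Section~\ref{sec:background}.

The method runs in epochs, each with a target level $c\in\R$.
An epoch maintains a primal state $(X,A)\in\R^d\times\R$, which is a weighted sum of points together with its total weight.
It also maintains a dual state $(y,u)\in\R^d\times\R$, which represents a weighted sum $s\mapsto\ip ys+u$ of linearizations of $f-c$.
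We measure these states by the convex functions
\begin{equation}\label{eq:energies}
    \Phi(X,A)=A\bigl(f(X/A)-c\bigr),
    \qquad
    \Psi(y,u)=-\min_{s\in\cC}\bigl(\ip ys+u\bigr).
\end{equation}
Evaluating $\Phi$ takes one value of $f$, and evaluating $\Psi$ takes one linear minimization.
With $x=X/A$,
\begin{equation}\label{eq:gradPhi}
    \nabla\Phi(X,A)=\bigl(\nabla f(x),\ f(x)-\ip{\nabla f(x)}{x}-c\bigr).
\end{equation}

Both states are updated by the same line search.
Given a convex sequence $\phi(0),\dots,\phi(J)$, the procedure $\Over(\phi,J)$ draws a fresh exponential random variable $E$ of mean one.
It returns the smallest $j\in\{1,\dots,J\}$ such that
\begin{equation}\label{eq:overshoot}
    \phi(j)>\min_{0\le i\le j}\phi(i)+E.
\end{equation}
In words, it descends to the minimum and then climbs the other side by $E$.
If there is no such $j$, it returns $J$, and we say that the move is \emph{truncated}.
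One bisection locates the minimum and a second locates $j$, so the procedure uses $O(\log J)$ values of $\phi$.

\begin{algorithm}[H]
\caption{Randomized Overshoot Frank--Wolfe (\ROFW)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Perturbation radius $r\in(0,1]$; failure probability $\delta\in(0,1)$.
\STATE Set $k=0$, iterate $x_0=0$, weight $W_0=1$, and lower bound $\lambda=-1$.
\FOR{epoch $t=1,2,\dots$}
    \STATE Set $\bar x=x_k$, \ $\bar W=W_k$, \ $n=\lceil(200d\bar W/(r\delta))^2\rceil$, \ $\Theta=40d\log n$, \ $h=\bar W/n^4$.
    \STATE Set the level $c=\lambda+4\Theta/\bar W$ and the dual weight $B=0$.
    \STATE Draw $\xi$ uniformly from $[0,1/n]^{2d+2}$, and set $(X,A,y,u)=(\bar W\bar x,\ \bar W+1,\ 0,\ 0)+\xi$.
    \LOOP
        \STATE \emph{Dual move:} set $g=\nabla\Phi(X,A)$ and $b=h\cdot\Over\bigl(i\mapsto\Psi((y,u)+ihg),\ n^5\bigr)$.
        \STATE Update $(y,u)\leftarrow(y,u)+bg$ and $B\leftarrow B+b$.
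        \STATE\label{line:dualtest} \textbf{if} $\Psi(y,u)+1\le B\Theta/\bar W$, set $\lambda\leftarrow c-\Theta/\bar W$ and end the epoch.
        \STATE \emph{Primal move:} set $s=\LMO(y)$ and $a=h\cdot\Over\bigl(i\mapsto\Phi((X,A)+ih(s,1)),\ n^4\bigr)$.
        \STATE Update $(X,A)\leftarrow(X,A)+a(s,1)$ and $k\leftarrow k+1$.
        \STATE Set $W_k=W_{k-1}+a$, \ $x_k=x_{k-1}+\frac{a}{W_k}(s-x_{k-1})$, \ $\lambda_k=\lambda$.
        \STATE \textbf{if} $W_k\ge2\bar W$, end the epoch.
    \ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

The iterates $x_k$ are never restarted.
They form a single sequence of steps \eqref{eq:FW}, with step sizes $\gamma_k=a/W_k\le1/2$.

\subsection{Our contributions}

We determine, up to logarithmic factors, the best asymptotic rate that a sequence of partial Frank--Wolfe steps can guarantee on all convex sets in $\R^d$.
Table~\ref{tab:ours} summarizes the results.

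\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\textbf{Objective} & \textbf{Previous rate} & \textbf{\ROFW{} (Theorem~\ref{thm:upper})} & \textbf{Lower bound (Theorem~\ref{thm:lower})}\\
\hline
smooth & $M/k$ & $dM/k^2$ & $dM/k^2$\\
curvature of order $p$ & $M/k^{p-1}$ & $dM/k^p$ & $dM/k^p$\\
\hline
\end{tabular}
\caption{Error of the $k$th iterate on an arbitrary compact convex set, without constants and logarithms. The lower bound is asymptotic and concerns steps \eqref{eq:FW} toward extreme points with $\gamma_k<1$.}
\label{tab:ours}
\end{table}

The upper bound gains a factor $k/d$ over the classical rate.
Up to logarithms, the gain therefore begins where the classical lower bound stops applying.
In the smooth case, \ROFW{} reaches error $\eps$ with $\widetilde O(\sqrt{dM/\eps})$ oracle calls and $\widetilde O(d^{3/2}\sqrt{M/\eps})$ further arithmetic operations.
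Cutting-plane methods can make fewer oracle calls.
However, for $d\ll M/\eps\ll d^3$, our operation count is below both their $d^3$ and the $dM/\eps$ of the classical method.
The polynomial part of our bound involves only the affine-invariant quantities $d$ and $M$.

We also treat the case where gradients are the more expensive resource.
Conditional gradient sliding \cite{LZ16} uses $O(\eps^{-1/2})$ gradients and $O(\eps^{-1})$ linear minimizations.
Corollary~\ref{cor:sliding} keeps the first count and replaces the second by $\widetilde O(\sqrt d\,\eps^{-3/4})$.

The rule \eqref{eq:overshoot}, and the balance of probability flux that it satisfies, come from rejection-free and event-chain Monte Carlo \cite{PdW12,MKK14,BVD18}.
We apply the rule to the pair \eqref{eq:energies}, and use the balance to bound the energy far from equilibrium.
No mixing estimate is involved.
Section~\ref{sec:connections} discusses these connections.

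\section{Background}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean norm, $\Ball(x,r)$ for a closed Euclidean ball, and $(t)_+=\max\{t,0\}$.
Logarithms are natural unless a base is shown, and $\widetilde O$ hides logarithmic factors.
We denote by $x^\star$ a minimizer of $f$ on $\cC$, and by $\ell_x(s)=f(x)+\ip{\nabla f(x)}{s-x}$ the linearization of $f$ at $x$.

\paragraph{Oracles.}
The algorithm may request values of $f$, gradients of $f$, and linear minimizations over $\cC$.
All answers and all arithmetic operations are exact.
The linear minimization oracle may break ties in any way.

\paragraph{Standing assumption.}
We are given a point $x_0\in\cC$ and numbers $G>0$ and $D\ge r>0$.
Let $\cU=\conv(\cC\cup\Ball(x_0,r))$.

\begin{assumption}\label{as:main}
We have $\cC\subseteq\Ball(x_0,D)$.
The function $f$ is continuously differentiable on a neighborhood of $\cU$, and on $\cU$ it is convex and satisfies $\|\nabla f\|\le G$.
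\end{assumption}

The numbers $G$, $D$ and $r$ enter the bound of Theorem~\ref{thm:upper} only through logarithms.

\paragraph{Curvature.}
For $p\in[1,2]$ and $M>0$, we say that $f$ has \emph{curvature $(p,M)$} if
\begin{equation}\label{eq:curvature}
    f(x+\gamma(s-x))\le f(x)+\gamma\ip{\nabla f(x)}{s-x}+\frac Mp\gamma^p
    \qquad\text{for all }x\in\cU,\ s\in\cC,\ \gamma\in[0,1].
\end{equation}
If $\Ball(x_0,r)\subseteq\cC$, then $\cU=\cC$, and the best constant for $p=2$ is the usual curvature constant \cite{Jag13}.
An interior point is not required.
If $f$ is $L$-smooth near $\cC$ with respect to any norm, then \eqref{eq:curvature} holds with $p=2$ and $M=4L\operatorname{diam}(\cC)^2$.
Here the diameter is taken in that norm, and $r$ is chosen so that all points of $\Ball(0,r)$ have norm at most $\operatorname{diam}(\cC)$.
A H\"older continuous gradient with exponent $p-1$ similarly gives curvature of order $p$.

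\paragraph{Normalization.}
We run Algorithm~\ref{alg:main} on the function $x\mapsto(f(x_0+Dx)-f(x_0))/(GD)$ and the set $(\cC-x_0)/D$.
This divides $r$ by $D$, and divides $M$ and all errors by $GD$.
Theorems and corollaries are stated in the original units.
In the lemmas and in the proof of Theorem~\ref{thm:upper}, we use the normalized units, where
\begin{equation}\label{eq:normal}
    x_0=0,\qquad f(0)=0,\qquad \cU\subseteq\Ball(0,1),\qquad |f|\le1\ \text{ and }\ \|\nabla f\|\le1\ \text{ on }\cU.
\end{equation}
In these units $f$ always has curvature $(1,4)$, since the error of the linear approximation in \eqref{eq:curvature} is at most $2\gamma\|s-x\|\le4\gamma$.

\section{Main convergence results for \ROFW}

\subsection{An accelerated rate on every compact convex set}

\begin{theorem}\label{thm:upper}
There is a universal constant $c_0$ with the following property.
Let Assumption~\ref{as:main} hold, and let $f$ have curvature $(p,M)$ with $p\in(1,2]$.
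For $0<\eps\le GD$, define
\[
    \Lambda_\eps=\log\frac{200\,d\,GD^2}{r\,\delta\,\eps},
    \qquad
    K_\eps=c_0\left[\left(\frac{dM\Lambda_\eps^2}{\eps}\right)^{1/p}+\Lambda_\eps\right].
\]
The iterates of \ROFW{} always satisfy $x_k\in\cC$ and $\lambda_k\le f^\star$.
With probability at least $1-\delta$, the method produces infinitely many iterates, and
\begin{equation}\label{eq:main}
    f(x_k)-f^\star\le f(x_k)-\lambda_k\le\eps
    \qquad\text{for all }\eps\in(0,GD]\text{ and all }k\ge K_\eps.
\end{equation}
On the same event,
\begin{equation}\label{eq:asymptotic}
    \limsup_{k\to\infty}\ \frac{k^p}{\log^2k}\,\bigl(f(x_k)-f^\star\bigr)\le c_0\,dM.
\end{equation}
\end{theorem}

The algorithm does not use $p$, $M$ or $\eps$.
Theorem~\ref{thm:upper} is proved in Section~\ref{sec:proof-upper}.
It has the following two consequences for oracle complexity, whose proofs are in Appendix~\ref{app:corollaries}.

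\begin{corollary}\label{cor:oracle}
In the setting of Theorem~\ref{thm:upper}, stop \ROFW{} at the first $k\ge1$ with $f(x_k)-\lambda_k\le\eps$.
The output has error at most $\eps$.
With probability at least $1-\delta$, the method uses $O(K_\eps)$ gradients, $O(\Lambda_\eps K_\eps)$ function values and linear minimizations, and $O(d\Lambda_\eps K_\eps)$ further arithmetic operations.
It stores $O(d)$ numbers.
For $p=2$, the total number of oracle calls is
\[
    O\Bigl(\Lambda_\eps^2\bigl(1+\sqrt{dM/\eps}\,\bigr)\Bigr).
\]
\end{corollary}

\begin{corollary}\label{cor:sliding}
Let $x_0\in\cC\subseteq\Ball(x_0,D)$.
Suppose that $f$ is convex on $\cC$, and that $\nabla f$ is $L$-Lipschitz and bounded by $G$ on $\cC$.
For $0<\eps\le LD^2$, there is a method that stores $O(d)$ numbers and, with probability at least $1-\delta$, finds $x\in\cC$ with $f(x)-f^\star\le\eps$ using
\[
    O\bigl((LD^2/\eps)^{1/2}\bigr)\ \text{gradients}
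    \qquad\text{and}\qquad
    \widetilde O\bigl(\sqrt d\,(LD^2/\eps)^{3/4}\bigr)\ \text{linear minimizations}.
\]
It uses no values of $f$, and it evaluates gradients only in $\cC$.
\end{corollary}

In many learning problems, the objective depends on $x$ only through a linear image in $\R^N$, such as the vector of predictions on $N$ examples.
A linear minimization over the image of $\cC$ is a linear minimization over $\cC$.
We may thus run \ROFW{} on the image and apply the same step sizes in $\cC$, which replaces $d$ by $N$.

For example, consider maximizing the margin $\min_ix(i)$ over the convex hull of a compact set in $[-1,1]^N$, with $N\ge2$.
The function $f(x)=\mu\log\sum_ie^{-x(i)/\mu}$ with $\mu=\eps/(2\log N)$ is within $\eps/2$ of the negative margin.
It has curvature $(2,9/\mu)$ for $r=1$.
Corollary~\ref{cor:oracle} therefore finds an $\eps$-optimal margin with $\widetilde O(\sqrt N/\eps)$ calls to an exact base learner and $O(N)$ work per call.
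Margin-maximizing boosting uses $O(\log N/\eps^2)$ calls \cite{RW05}.

\subsection{A matching lower bound for Frank--Wolfe steps}

The classical lower bound concerns $k\le d/2$, and the bound of \cite{CC68} concerns one rule for choosing steps.
The next result holds as $k\to\infty$ on a fixed instance.
It allows the extreme points and the step sizes to be chosen with full knowledge of the problem.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $p\in(1,2]$.
Let $\cC=\conv\{0,e_1,\dots,e_d\}$, where $e_1,\dots,e_d$ is the standard basis, and let
\[
    f(x)=\frac1p\sum_{i=1}^d\Bigl|x(i)-\frac1d\Bigr|^p+1-\sum_{i=1}^dx(i).
\]
Let $x_0$ be an interior point of $\cC$, and take $r$ small enough that $\cU=\cC$.
Then $f$ has curvature $(p,M)$ with $M=4$.
Every sequence \eqref{eq:FW} in which each $s_k$ is an extreme point of $\cC$ and each $\gamma_k$ lies in $[0,1)$ satisfies
\[
    \limsup_{k\to\infty}\ k^p\bigl(f(x_k)-f^\star\bigr)\ge\frac{dM}{288}.
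\]
\end{theorem}

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:proof-lower}.
The iterates of \ROFW{} almost surely form such a sequence; see Appendix~\ref{app:ties}.
Hence \eqref{eq:asymptotic} is optimal for this class of sequences, up to the factor $\log^2k$.
The theorem does not cover away steps, fully corrective steps, or full steps $\gamma_k=1$, all of which can discard old points.

\subsection{Proof technique: An energy bound for overshooting line searches}\label{sec:technique}

Since $f(X/A)-c=\Phi/A$, we need the weight to grow quickly while $\Phi$ stays small.
Each overshoot may raise $\Phi+\Psi$ by about one, and for $p=2$ the weight after $k$ overshoots is of order at least $k^2/M$.
These two facts alone would give the classical rate $M/k$.
The main point is that the total increase of $\Phi+\Psi$ is $\widetilde O(d)$ rather than $O(k)$.

Throughout this subsection we fix an epoch, and condition on everything that happened before it.

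\subsubsection{Distributional properties of the two moves}

Write $z=(X,A,y,u)\in\R^{2d+2}$, and let $\Omega$ be the convex set of states with $A>0$ and $X/A\in\cU$.
Define the \emph{energy} by
\[
    H(z)=\Phi(X,A)+\Psi(y,u)\ \text{ for }z\in\Omega,
    \qquad H(z)=+\infty\ \text{ otherwise}.
\]
This function is convex, because $\Phi$ is the perspective of a convex function and $\Psi$ is a maximum of linear functions.
We may assume that the oracle returns a fixed Borel function $s(y)$; see Appendix~\ref{app:ties}.
A primal move iterates the map $\Sp$, and a dual move iterates the map $\Sd$, where
\[
    \Sp z=z+h\,\bigl(s(y),\,1,\,0,\,0\bigr),
    \qquad
    \Sd z=z+h\,\bigl(0,\,0,\,\nabla\Phi(X,A)\bigr).
\]
We let $\Sd$ be the identity outside $\Omega$.
Each map translates one block of coordinates by a function of the other block.
It is therefore a bijection that preserves Lebesgue measure, and its orbits are equally spaced points on lines.
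In particular, $H$ is a convex sequence along every orbit.
Both maps send $\Omega$ into itself.
Only one of $\Phi$ and $\Psi$ changes along an orbit, so each line search in Algorithm~\ref{alg:main} is an application of $\Over$ to $H$ along an orbit.

The two maps change the energy at opposite rates.
For $z\in\Omega$, define
\[
    \nu(z)=\ip{\nabla\Phi(X,A)}{(s(y),1)}=\ell_{X/A}(s(y))-c.
\]
The vector $\nabla\Phi(X,A)$ is a subgradient of $\Phi$, and $-(s(y),1)$ is a subgradient of $\Psi$.
Hence
\begin{equation}\label{eq:slopes}
    H(\Sp^{-1}z)\ge H(z)-h\nu(z),
    \qquad
    H(\Sd^{-1}z)\ge H(z)+h\nu(z).
\end{equation}
For $S\in\{\Sp,\Sd\}$, define the incoming and outgoing \emph{fluxes}
\[
    \In_S(z)=\bigl(e^{-H(z)}-e^{-H(S^{-1}z)}\bigr)_+,
    \qquad
    \Out_S(z)=\bigl(e^{-H(S^{-1}z)}-e^{-H(z)}\bigr)_+.
\]
The first is supported on the descending parts of the orbits, and the second on the ascending parts.
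An overshoot carries the first into the second.

\begin{lemma}\label{lem:flux}
Let $S\in\{\Sp,\Sd\}$, and let $z$ be distributed according to a sub-probability density $\rho$ on $\Omega$.
Set $z'=S^jz$, where $j=\Over(i\mapsto H(S^iz),J)$.
Then the law of $z'$, restricted to the event that the move is not truncated, has a density $\rho'$, and for every $\kappa>0$:
\begin{itemize}
    \item[(a)] if $\rho\le\kappa\,\In_S$, then $\rho'\le\kappa\,\Out_S$;
    \item[(b)] if $\rho\le\kappa\,e^{-H}$, then $\rho'\le J\kappa\,\Out_S$.
\end{itemize}
\end{lemma}

By \eqref{eq:slopes}, the outgoing flux of one map is almost dominated by the incoming flux of the other.

\begin{lemma}\label{lem:match}
On $\Omega$, we have $\Out_{\Sp}\le e^{1/n^2}\In_{\Sd}$ and $\Out_{\Sd}\le e^{1/n^2}\In_{\Sp}$.
Both outgoing fluxes are at most $e^{-H}$.
\end{lemma}

The proofs of Lemmas~\ref{lem:flux} and~\ref{lem:match} are in Appendix~\ref{app:fl}.

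\subsubsection{Bounding the step lengths and the energy}

The next lemma is the only place where curvature enters.
For $p=2$, it gives $a^2\ge2EW_k/M$, which has the form of the recursion for the weights in Nesterov's accelerated method.

\begin{lemma}\label{lem:step}
Let $f$ have curvature $(p,M)$ with $p\in[1,2]$.
Suppose that neither the primal move that produces $x_k$ nor the dual move before it is truncated.
Then the weight $a=W_k-W_{k-1}$ and the exponential variable $E$ of this primal move satisfy
\[
    E\le\frac Mp\cdot\frac{a^p}{W_k^{p-1}},
    \qquad\text{and hence}\qquad
    W_k^{1/p}-W_{k-1}^{1/p}\ge\frac12\Bigl(\frac EM\Bigr)^{1/p}.
\]
\end{lemma}

Its proof is in Appendix~\ref{app:step}.
We now state the key lemma.
We call the epoch \emph{good} if it ends after finitely many moves, no move except possibly the last is truncated, and every iterate of the epoch satisfies
\begin{equation}\label{eq:good}
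    W_k\bigl(f(x_k)-c\bigr)\le\bar W\bigl(f(\bar x)-c\bigr)+\Theta.
\end{equation}

\begin{lemma}\label{lem:key}
Conditionally on the past, the epoch is good with probability at least $1-3/n$.
\end{lemma}

The complete proof is in Appendix~\ref{app:key}. We outline it here.

\begin{proof}[Proof outline]
\emph{Step 1: A bound on the density.}
Let $\bar H$ bound the initial energy.
The perturbation $\xi$ gives the initial state a density of at most $n^{O(d)}e^{\bar H-H}$.
By Lemmas~\ref{lem:flux} and~\ref{lem:match}, a bound of this form persists for $2n$ moves.

\emph{Step 2: A bound on the volume.}
During these moves the state stays in a box of volume $n^{O(d)}$.
The probability that the energy exceeds $\bar H+v$ is thus at most $n^{O(d)}e^{-v}$, which is small for $v$ of order $d\log n$.

\emph{Step 3: From the energy to the objective.}
The epoch ends as soon as $\Psi\le-1$.
Until then, the bound on $H$ is also a bound on $\Phi$, and this gives \eqref{eq:good}.

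\emph{Step 4: Termination.}
A truncated move adds enough weight to end the epoch.
If no move is truncated, Lemma~\ref{lem:step} shows that the primal weight doubles within $2n$ moves.
\end{proof}

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

\begin{proof}
The claims $x_k\in\cC$ and $\lambda_k\le f^\star$ are part of Lemma~\ref{lem:basic} in Appendix~\ref{app:basic}.

\emph{One epoch.}
Consider a good epoch that begins with lower bound $\lambda$, and let $R=\bar W(f(\bar x)-\lambda)\ge0$.
Since $c=\lambda+4\Theta/\bar W$, inequality \eqref{eq:good} says that $W_k(f(x_k)-c)\le R-3\Theta$.
This also holds for the iterate with which the epoch begins.
Every iterate of the epoch has $W_k<3\bar W$, so
\begin{equation}\label{eq:Rprimal}
    W_k\bigl(f(x_k)-\lambda\bigr)\le R-3\Theta+\frac{4\Theta W_k}{\bar W}\le R+9\Theta.
\end{equation}
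If the epoch ends after a dual move, then $W_k<2\bar W$, and the new lower bound $\lambda'=c-\Theta/\bar W$ satisfies
\begin{equation}\label{eq:Rdual}
    W_k\bigl(f(x_k)-\lambda'\bigr)\le R-3\Theta+\frac{\Theta W_k}{\bar W}\le R-\Theta.
\end{equation}

\emph{All epochs.}
We attach a subscript $t$ to the quantities $R,\Theta,\bar W,n$ of epoch $t$.
Among the first $t-1$ epochs, let $P_t$ be the number that end after a primal move, and $Q_t$ the number that end after a dual move.
Each epoch of the first kind doubles the weight, so $P_t\le\log_2\bar W_t$.

Suppose that the first $t-1$ epochs are good.
We have $R_1=1\le\Theta_1$, and $\Theta_t$ is nondecreasing in $t$.
Induction with \eqref{eq:Rprimal} and \eqref{eq:Rdual} gives $0\le R_t/\Theta_t\le1+9P_t-Q_t$.
Therefore
\begin{equation}\label{eq:epochs}
    R_t\le\Theta_t(1+9\log_2\bar W_t),
    \qquad
    t=1+P_t+Q_t\le2+10\log_2\bar W_t.
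\end{equation}
In particular, $3/n_t\le\delta/(100\bar W_t)\le(\delta/100)\,2^{-(t-2)/10}$.
By Lemma~\ref{lem:key}, this bounds the probability that epoch $t$ is the first one that is not good.
Summing over $t\ge1$, all epochs are good with probability at least $1-\delta/2$.

On this event $P_t\to\infty$, so there are infinitely many iterates.
For an iterate $x_k$ of epoch $t$, we have $\bar W_t\le W_k$, and hence $\Theta_t\le100\,d\log(200dW_k/(r\delta))$.
Combining \eqref{eq:Rprimal} and \eqref{eq:epochs} yields
\begin{equation}\label{eq:gap}
    f(x_k)-\lambda_k\le\frac{\Theta_t(10+9\log_2W_k)}{W_k}\le\omega(W_k),
    \qquad
    \omega(W):=\frac{1300\,d}{W}\log^2\frac{200\,dW}{r\delta}.
\end{equation}
The function $\omega$ is decreasing on $[1,\infty)$.

\emph{Growth of the weight.}
We may draw in advance the independent exponential variables $E_1,E_2,\dots$ used by successive primal moves.
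Each is at least $\log2$ with probability $1/2$.
By Hoeffding's inequality, the probability that this holds for fewer than $k/4$ of the first $k$ variables is at most $e^{-k/8}$.
Let $k_0=\lceil8\log(18/\delta)\rceil$.
Summing over $k\ge k_0$, with probability at least $1-\delta/2$ this failure occurs for no $k\ge k_0$.
We work on the intersection of this event with the previous one.

Fix $k\ge k_0$.
A truncated primal move ends an epoch in which the weight has doubled.
So if at least $k/8$ of the first $k$ primal moves are truncated, then $W_k\ge2^{k/8}$.
Otherwise, at least $k/8$ of them are not truncated and have $E_i\ge\log2$.
In a good epoch no primal move follows a truncated dual move, so Lemma~\ref{lem:step} applies to each of these moves.
It gives $W_k^{1/p}\ge(k/16)(\log2)M^{-1/p}\ge(k/24)M^{-1/p}$.
In both cases,
\begin{equation}\label{eq:growth}
    W_k\ge\min\Bigl\{2^{k/8},\ \frac{(k/24)^p}{M}\Bigr\}.
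\end{equation}

\emph{Conclusion.}
Substituting \eqref{eq:growth} into \eqref{eq:gap} and letting $k\to\infty$ proves \eqref{eq:asymptotic}.
For \eqref{eq:main}, note that $\Lambda_\eps=\log(200d/(r\delta\eps))\ge5$ in normalized units.
Let $W_\eps^\star=10^5d\Lambda_\eps^2/\eps$.
Then $\log(200dW^\star_\eps/(r\delta))\le6\Lambda_\eps$, and so $\omega(W_\eps^\star)\le\eps$.
For a large enough constant $c_0$, every $k\ge K_\eps$ satisfies $k\ge k_0$, and also $W_k\ge W_\eps^\star$ by \eqref{eq:growth}.
Now \eqref{eq:gap} gives \eqref{eq:main}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

\begin{proof}
The derivative of $t\mapsto|t|^p/p$ is H\"older continuous with exponent $p-1$ and constant $2$.
For $x,s\in\cC$, the error of the linear approximation in \eqref{eq:curvature} is therefore at most $\frac2p\gamma^p\|s-x\|_p^p$.
Since $\|s-x\|_p^p\le\|s-x\|_1\le2$, we may take $M=4$.

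Let $m(x)=1-\sum_ix(i)$, which is nonnegative on $\cC$.
Then $x^\star=(1/d,\dots,1/d)$, $f^\star=0$, and $f(x)=\frac1p\|x-x^\star\|_p^p+m(x)$.
Suppose that $f(x_k)\le\kappa k^{-p}$ for some $\kappa>0$ and all large $k$.
It suffices to show that $\kappa\ge d/72$.

Group the steps into blocks of length $q=\lfloor d/2\rfloor\ge d/3$.
For $j\ge0$, we can write
\[
    x_{(j+1)q}=(1-\Gamma_j)\,x_{jq}+\Gamma_jv_j,
    \qquad
    \Gamma_j=1-\prod_{k=jq+1}^{(j+1)q}(1-\gamma_k)<1,
\]
where $v_j$ is a convex combination of at most $q$ extreme points.
At least $d/2$ coordinates of $v_j$ vanish.
In each such coordinate $i$,
\[
    \frac{\Gamma_j}{d}=(1-\Gamma_j)\Bigl(x_{jq}(i)-\frac1d\Bigr)-\Bigl(x_{(j+1)q}(i)-\frac1d\Bigr).
\]
We take the $\ell_p$ norm over these coordinates and use $\|x_k-x^\star\|_p\le(p\kappa)^{1/p}/k$.
For large $j$, this gives
\[
    \frac{\Gamma_j}{d}\Bigl(\frac d2\Bigr)^{1/p}\le\frac{2(p\kappa)^{1/p}}{jq},
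    \qquad\text{so}\qquad
    \Gamma_j\le\frac\beta j\quad\text{with}\quad\beta=6\Bigl(\frac{2p\kappa}{d}\Bigr)^{1/p}.
\]
The function $m$ is affine and nonnegative on $\cC$, and $m(x_0)>0$.
Since every $\Gamma_j<1$, there is $c'>0$ such that, for all $N\ge1$,
\[
    f(x_{Nq})\ge m(x_{Nq})\ge m(x_0)\prod_{j<N}(1-\Gamma_j)\ge c'N^{-\beta}.
\]
Comparing with $f(x_{Nq})\le\kappa(Nq)^{-p}$ shows that $\beta\ge p$.
Therefore $\kappa\ge\frac{d}{2p}(p/6)^p\ge d/72$.
\end{proof}

\section{Connections to Hamiltonian flow and event-chain sampling}\label{sec:connections}

Frank--Wolfe methods can be read as learning dynamics in a zero-sum game between points of $\cC$ and linearizations of $f$ \cite{Bac15,AW17}.
In our notation, continuous-time fictitious play in this game is
\[
    \frac{\mathrm d}{\mathrm dt}(X,A)=-\nabla\Psi(y,u),
    \qquad
    \frac{\mathrm d}{\mathrm dt}(y,u)=\nabla\Phi(X,A).
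\]
These are Hamilton's equations for $H=\Phi+\Psi$.
The Hamiltonian structure of fictitious play in zero-sum games is well known; see \cite{OvS11}.
Formally, the flow conserves $H$ while the weight $A$ grows, so the duality gap decays like $1/A$.
The difficulty lies in the discretization.
The function $\Psi$ is not smooth, and the usual analysis pays a fixed amount of energy for every step of length $\sqrt{A/M}$.

Samplers that move along straight lines address a similar difficulty.
They preserve the measure $e^{-H}$ instead of the value of $H$, by changing direction when the accumulated increase in energy reaches an exponential variable \cite{PdW12,MKK14}.
For a convex energy, this time is found by minimizing along the line and then climbing \cite{BVD18}, as in \eqref{eq:overshoot}.
The correspondence is as follows.
\[
\begin{array}{c|ccc}
 & \text{moving block} & \text{source of opposite slopes} & \text{role of }e^{-H}\\ \hline
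\text{Event-chain sampling} & \text{one particle} & \text{translation invariance} & \text{target distribution}\\
\text{\ROFW} & \text{primal or dual state} & \text{Hamilton's equations} & \text{bound on the density}
\end{array}
\]
Our chain starts far from equilibrium, and $e^{-H}$ need not be integrable.
We use only the familiar principle that a Markov chain preserves domination by an invariant measure.
The ratio between the accessible volume and the initial volume is exponential in $d$, but only its logarithm enters the bound on the energy.
Finally, the use of a target level that is raised when a lower model certifies it follows level methods \cite{LNN95}.

\section{Discussion}

We have shown that Frank--Wolfe steps can attain the rate $\widetilde O(dM/k^2)$ on every compact convex set, with linear time and memory per oracle call.
We have also shown that this is the best asymptotic rate for partial steps toward extreme points, up to logarithmic factors.

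The results have some limitations.
The gain appears only after more than $d$ steps, as the classical lower bound requires, and we have not optimized the constants.
The volume argument uses exact oracles and exact arithmetic.
Theorem~\ref{thm:lower} concerns sequences of Frank--Wolfe steps, and is not a lower bound for all algorithms with linear memory.

Several questions remain.
We do not know whether a deterministic method can achieve the same rate at the same cost.
We also do not know whether the $O(\eps^{-1/2})$ gradients of Corollary~\ref{cor:sliding} and the $\widetilde O(\sqrt{d/\eps})$ linear minimizations of Corollary~\ref{cor:oracle} can be achieved together.
For low-rank problems, it would be valuable to replace $d$ by a quantity closer to the dimension of the optimal face.

\appendix

\section{Properties of the algorithm}

We use the normalization \eqref{eq:normal}, and write $\xi=(\xi^X,\xi^A,\xi^y,\xi^u)$.
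From $\sqrt n\ge200d\bar W/(r\delta)$ and $\log n\le\sqrt n$, we obtain
\begin{equation}\label{eq:params}
    4+4\Theta\le n,\qquad
    \bar W\le\frac n{200},\qquad
    \frac{\sqrt d+1}{n}\le r\le1,\qquad
    5d\log n\ge14.
\end{equation}

\subsection{Deterministic properties}\label{app:basic}

\begin{lemma}\label{lem:basic}
The following hold in every epoch, where $x_k$ denotes the current iterate.
\begin{itemize}
    \item[(a)] We have $x_k\in\cC$, $X/A\in\cU$, and $W_k<3\bar W$. During a dual move, $W_k<2\bar W$.
    \item[(b)] We have $-1\le\lambda\le f^\star\le0$. Consequently $|c|\le1+4\Theta/\bar W$, and on $\Omega$ both $|\nu|$ and all coordinates of $\nabla\Phi$ are at most $n$ in absolute value.
    \item[(c)] We have $\bigl|\Phi(X,A)+c-W_k(f(x_k)-c)\bigr|\le6$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each $x_k$ is a convex combination of $0$ and answers of the oracle.
With $\alpha=1+\xi^A\in[1,2]$, the updates preserve the identities
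\[
    X=W_kx_k+\xi^X,\qquad A=W_k+\alpha.
\]
So $X/A$ is a convex combination of $x_k\in\cC$ and $\xi^X/\alpha\in\Ball(0,r)$.
A move is made only when $W_k<2\bar W$, and a primal move adds weight at most $n^4h=\bar W$.

(b) Initially $\lambda=-1\le f^\star\le f(0)=0$, and each update increases $\lambda$.
The dual state is $(\xi^y,\xi^u)$ plus a nonnegative combination of vectors \eqref{eq:gradPhi} with total weight $B$.
Since $\ell_x(x^\star)\le f^\star$ for all $x\in\cU$,
\[
    -\Psi(y,u)\le\ip{y}{x^\star}+u\le\frac{\sqrt d+1}{n}+B(f^\star-c)\le1+B(f^\star-c).
\]
After a dual move we have $B>0$.
If the test in line~\ref{line:dualtest} succeeds, then $f^\star\ge c-(\Psi+1)/B\ge c-\Theta/\bar W$, so the new lower bound is valid.
The bound on $c$ follows from its definition.
By \eqref{eq:normal}, both $|\nu|$ and the coordinates of $\nabla\Phi$ are bounded by $3+|c|\le4+4\Theta\le n$.

(c) Let $\tilde x=X/A$. Then
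\[
    \Phi(X,A)+c-W_k(f(x_k)-c)=W_k\bigl(f(\tilde x)-f(x_k)\bigr)+\alpha f(\tilde x)-\xi^Ac.
\]
We have $W_k\|\tilde x-x_k\|\le\|\xi^X-\alpha x_k\|\le3$.
The three terms on the right are thus at most $3$, $2$ and $1$ in absolute value.
\end{proof}

\subsection{Ties in the oracle}\label{app:ties}

The values of $\Psi$ do not depend on how ties are broken, so ties can affect only the direction of a primal move.
The minimizer of $\ip y\cdot$ on $\cC$ is unique for almost every $y$, because the support function of $\cC$ is differentiable almost everywhere.

Fix a Borel selection $s(y)$ of minimizers, and run an epoch with it.
Each state is the image of the initial state under one of countably many compositions of $\Sp$ and $\Sd$.
These maps preserve null sets, and the initial state has a density.
Hence, almost surely, every primal move uses a vector $y$ whose minimizer is unique.
Any other way of breaking ties then produces the same trajectory.
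A unique minimizer of a linear function is an extreme point, so the iterates almost surely belong to the class in Theorem~\ref{thm:lower}.

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Let $z=(X,A,y,u)$ be the state before the primal move, and let $s=s(y)$.
The last grid step of an untruncated move strictly increases the energy.
Applying this to the preceding dual move gives $H(z)>H(\Sd^{-1}z)$, and so $\nu(z)<0$ by \eqref{eq:slopes}.

Let $\varphi(\tau)=\Phi(X+\tau s,A+\tau)$ for $\tau\in[0,a]$.
This function is convex and differentiable, with $\varphi'(0)=\nu(z)<0$.
Let $\tau^\star$ be a minimizer of $\varphi$ on $[0,a]$.
By \eqref{eq:overshoot}, we have $\varphi(a)>\varphi(\tau^\star)+E$.
Hence $0<\tau^\star<a$ and $\varphi'(\tau^\star)=0$.

Set $x'=(X+\tau^\star s)/(A+\tau^\star)\in\cU$ and $\gamma=(a-\tau^\star)/(A+a)$.
Then $(X+as)/(A+a)=x'+\gamma(s-x')$ and $\varphi'(\tau^\star)=\ell_{x'}(s)-c$.
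By \eqref{eq:curvature},
\begin{align*}
    \varphi(a)
    &\le(A+a)\bigl(f(x')-c\bigr)+(a-\tau^\star)\ip{\nabla f(x')}{s-x'}+\frac Mp(A+a)\gamma^p\\
    &=\varphi(\tau^\star)+(a-\tau^\star)\varphi'(\tau^\star)+\frac Mp\cdot\frac{(a-\tau^\star)^p}{(A+a)^{p-1}}.
\end{align*}
Since $A+a\ge W_k$, the first claim follows.
The concavity of $W\mapsto W^{1/p}$ then gives
\[
    W_k^{1/p}-W_{k-1}^{1/p}\ge\frac{a}{p\,W_k^{1-1/p}}\ge\frac1p\Bigl(\frac{pE}{M}\Bigr)^{1/p}\ge\frac12\Bigl(\frac EM\Bigr)^{1/p}.\qedhere
\]
\end{proof}

\section{Transport of flux}\label{app:fl}

\subsection{Proof of Lemma~\ref{lem:flux}}

\begin{proof}
We first compute the law of one overshoot along a finite convex sequence $\phi$.
By convexity, the rise $\sigma(j)=\phi(j)-\min_{0\le i\le j}\phi(i)$ is nondecreasing in $j$.
The search therefore stops at $j$ without truncation exactly when $\sigma(j-1)\le E<\sigma(j)$.
If $\phi(j)\le\phi(j-1)$, both rises are zero.
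Otherwise, the minima in the two rises coincide.
In either case, the probability of stopping at $j$ without truncation is
\begin{equation}\label{eq:stop}
    \exp\Bigl(\min_{0\le i\le j}\phi(i)\Bigr)\cdot\bigl(e^{-\phi(j-1)}-e^{-\phi(j)}\bigr)_+.
\end{equation}

Now fix an end point $z'\in\Omega$.
For $j\ge0$, write $H_j=H(S^{-j}z')$ and $m_j=\min_{0\le i\le j}H_i$.
Since $S^j$ is a bijection that preserves Lebesgue measure, \eqref{eq:stop} shows that the end point has density
\begin{equation}\label{eq:density}
    \rho'(z')=\Out_S(z')\sum_{j=1}^J\rho(S^{-j}z')\,e^{m_j}.
\end{equation}
In case (b), each term of the sum is at most $\kappa e^{m_j-H_j}\le\kappa$, which proves the claim.

In case (a), we have $\rho(S^{-j}z')\le\kappa(e^{-H_j}-e^{-H_{j+1}})_+$.
If this bound is zero for all $j\in\{1,\dots,J\}$, then $\rho'(z')=0$.
Otherwise, let $j_0\ge1$ be the first index with $H_{j_0}<H_{j_0+1}$.
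The sequence $(H_j)$ is convex, with values in $\R\cup\{+\infty\}$, so it is nondecreasing for $j\ge j_0$.
Also $m_j\le H_{j_0}$ for $j\ge j_0$.
The sum in \eqref{eq:density} is therefore at most
\[
    \kappa\,e^{H_{j_0}}\sum_{j=j_0}^J\bigl(e^{-H_j}-e^{-H_{j+1}}\bigr)\le\kappa.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:match}}

\begin{proof}
On $\Omega$, the inequalities \eqref{eq:slopes} give
\begin{align*}
    \Out_{\Sp}&\le e^{-H}\bigl(e^{h\nu}-1\bigr)_+,
    &\In_{\Sd}&\ge e^{-H}\bigl(1-e^{-h\nu}\bigr)_+,\\
    \Out_{\Sd}&\le e^{-H}\bigl(e^{-h\nu}-1\bigr)_+,
    &\In_{\Sp}&\ge e^{-H}\bigl(1-e^{h\nu}\bigr)_+.
\end{align*}
By Lemma~\ref{lem:basic}(b) and \eqref{eq:params}, we have $h|\nu|\le\bar W/n^3\le1/n^2$.
The claims follow from $(e^\tau-1)_+=e^\tau(1-e^{-\tau})_+$ and $e^{1/n^2}-1\le1$.
\end{proof}

\section{Bound on the energy during an epoch}\label{app:key}

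\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $z_0$ be the initial state of the epoch, and let $z_i$ be the state after move $i$.
Odd moves are dual and even moves are primal.
Write $S_i\in\{\Sd,\Sp\}$ for the map used by move $i$.
Let $\mathcal G_i$ be the event that move $i$ is made and none of the moves $1,\dots,i$ is truncated.

\emph{Step 1: A bound on the density.}
We have $|\Psi(\xi^y,\xi^u)|\le1$.
By Lemma~\ref{lem:basic}(c), every possible initial state satisfies
\[
    H(z_0)\le\bar H:=\bar W\bigl(f(\bar x)-c\bigr)-c+7.
\]
The state $z_0$ is uniform on a cube of volume $n^{-(2d+2)}$, so its density is at most $n^{2d+2}e^{\bar H-H}$.

Let $\rho_i$ be the density of $z_i$ restricted to $\mathcal G_i$.
We claim that
\begin{equation}\label{eq:induction}
    \rho_i\le n^{2d+7}\,e^{\bar H}\,e^{(i-1)/n^2}\,\Out_{S_i}\qquad\text{for all }i\ge1.
\end{equation}
For $i=1$, this is Lemma~\ref{lem:flux}(b) with $J=n^5$.
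Suppose that it holds for $i$.
Restricting further to the event that the epoch continues after move $i$ can only decrease the density of $z_i$.
That event and $z_i$ are determined before the exponential variable of move $i+1$ is drawn.
By Lemma~\ref{lem:match}, the restricted density is at most $n^{2d+7}e^{\bar H}e^{i/n^2}\In_{S_{i+1}}$.
Lemma~\ref{lem:flux}(a) now gives \eqref{eq:induction} for $i+1$.

By the last part of Lemma~\ref{lem:match}, it follows that $\rho_i\le2n^{2d+7}e^{\bar H-H}$ for all $i\le2n$.

\emph{Step 2: A bound on the volume.}
By Lemma~\ref{lem:basic}(a), we have $\|X\|\le A\le3\bar W+2\le n$.
A dual move has weight at most $n^5h=n\bar W\le n^2$, so $B\le n^3$ during the first $2n$ moves.
By Lemma~\ref{lem:basic}(b), the coordinates of $(y,u)$ are then at most $1+n^4$ in absolute value.
Thus $z_1,\dots,z_{2n}$ lie in a fixed cube of side $n^5$, whose volume is $n^{10d+10}$.

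We now exclude three events.
\begin{itemize}
    \item For some $i\le2n$, the event $\mathcal G_i$ holds and $H(z_i)>\bar H+32d\log n$.
    By Step~1, this has probability at most
    $2n\cdot2n^{2d+7}\cdot n^{10d+10}\cdot n^{-32d}\le n^{19-20d}\le1/n$.
    \item One of the exponential variables for moves $1,\dots,2n$ exceeds $3\log n$.
    Here we regard these variables as drawn in advance.
    This has probability at most $2n\cdot n^{-3}\le1/n$.
    \item The exponential variables for the first $n$ primal moves have sum at most $4\bar W$.
    Since $\mathbb E[e^{-E}]=1/2$, this has probability at most $e^{4\bar W}2^{-n}\le1/n$.
\end{itemize}
We show that the epoch is good when none of these events occurs.

\emph{Step 3: From the energy to the objective.}
Consider a move $i\le2n$ that is made and is not preceded by a truncated move.
If it is not truncated, then $H(z_i)\le\bar H+32d\log n$.
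If it is truncated, then \eqref{eq:overshoot} fails at $j=J$, so $H(z_i)\le H(z_{i-1})+3\log n$.
In both cases, $H(z_i)\le\bar H+35d\log n$.
By Lemma~\ref{lem:basic}(c), and since $14+35d\log n\le\Theta$, the state after this move satisfies
\begin{equation}\label{eq:joint}
    W_k\bigl(f(x_k)-c\bigr)+\Psi(y,u)+1\le\bar W\bigl(f(\bar x)-c\bigr)+\Theta.
\end{equation}
A primal move does not change $\Psi$, and it is made only after the test in line~\ref{line:dualtest} has failed.
So $\Psi+1>0$ after a primal move, and \eqref{eq:joint} implies \eqref{eq:good} for the new iterate.

\emph{Step 4: Termination.}
Suppose that one of the first $2n$ moves is truncated, and consider the first such move.
If it is primal, it adds weight $\bar W$ and ends the epoch.
If it is dual, then $B\ge n\bar W$ afterwards.
Using \eqref{eq:joint}, $\bar W\le W_k<2\bar W$, and Lemma~\ref{lem:basic}(b), we obtain
\[
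    \Psi+1\le\bar Wf(\bar x)-W_kf(x_k)+(W_k-\bar W)c+\Theta
    \le4\bar W+5\Theta\le n\Theta\le\frac{B\Theta}{\bar W}.
\]
The test in line~\ref{line:dualtest} then succeeds, and again the epoch ends.

Suppose instead that $2n$ moves are made and none is truncated.
Lemma~\ref{lem:step} with curvature $(1,4)$ shows that each primal move adds weight $a\ge E/4$.
The $n$ primal moves together add more than $\bar W$, so the epoch ends with move $2n$.

In all cases the epoch ends within $2n$ moves, and only its last move can be truncated.
Step~3 therefore covers all of its iterates, and the epoch is good.
\end{proof}

\section{Proofs of the corollaries}\label{app:corollaries}

\subsection{Proof of Corollary~\ref{cor:oracle}}

\begin{proof}
The output has error at most $\eps$ because $\lambda_k\le f^\star$.
We work on the event in the proof of Theorem~\ref{thm:upper}.
By \eqref{eq:gap}, the method stops no later than the first $k$ with $W_k\ge W_\eps^\star$, and this $k$ is at most $\lceil K_\eps\rceil$.
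Every epoch that it starts thus has $\bar W<W_\eps^\star$, and hence $\log n=O(\Lambda_\eps)$.
By \eqref{eq:epochs}, there are $O(\Lambda_\eps)$ such epochs.
Each has at most one more dual move than primal moves, so there are $O(K_\eps)$ moves in total.

A move uses at most one gradient and $O(\log n)$ function values or linear minimizations, with $O(d)$ arithmetic operations for each.
The stopping test takes one more function value per iterate.
Only a constant number of vectors and scalars are stored at any time.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sliding}}

\begin{proof}
We follow the sliding idea of \cite{LZ16}, with accelerated dual averaging \cite{Tse08} as the outer method.
Translate so that $x_0=0$.
Let $T=\lceil\sqrt{10LD^2/\eps}\,\rceil$, $\eta=LD^2/T$, $\sigma_t=t(t+1)/2$, and $\tau_t=2/(t+1)$.
Start with $w_0=q_0=0$ and $\psi_0(q)=2L\|q\|^2$.
For $t=1,\dots,T$, set
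\[
    v_t=(1-\tau_t)w_{t-1}+\tau_tq_{t-1},
    \qquad
    \psi_t=\psi_{t-1}+t\,\ell_{v_t},
    \qquad
    w_t=(1-\tau_t)w_{t-1}+\tau_tq_t,
\]
where $q_t\in\cC$ minimizes $\psi_t$ over $\cC$ up to error $\eta$.
The output is $w_T$.

\emph{Cost.}
We compute $q_t$ by Corollary~\ref{cor:oracle}, with $r=D$ and failure probability $\delta/T$.
Up to an irrelevant additive constant, $\psi_t$ is an explicit quadratic, determined by the single vector $\sum_{i\le t}i\,\nabla f(v_i)$.
On $\cU=\Ball(0,D)$, it has curvature $(2,16LD^2)$, and its gradient is bounded by $4LD+T^2G$.
Since $16LD^2/\eta=16T$, each subproblem takes $\widetilde O(\sqrt{dT})$ linear minimizations.
With probability at least $1-\delta$, the method therefore uses $\widetilde O(\sqrt d\,T^{3/2})$ linear minimizations and $T$ gradients of $f$.

\emph{Accuracy.}
We have $w_t-v_t=\tau_t(q_t-q_{t-1})$ and $\sigma_t\tau_t^2\le2$.
Smoothness and convexity give
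\[
    \sigma_tf(w_t)\le\sigma_{t-1}f(w_{t-1})+t\,\ell_{v_t}(q_t)+L\|q_t-q_{t-1}\|^2.
\]
Let $q^\star$ be the minimizer of $\psi_{t-1}$ on $\cC$.
Strong convexity gives $2L\|q-q^\star\|^2\le\psi_{t-1}(q)-\psi_{t-1}(q^\star)$ for all $q\in\cC$.
Hence
\[
    L\|q_t-q_{t-1}\|^2
    \le2L\|q_t-q^\star\|^2+2L\|q_{t-1}-q^\star\|^2
    \le\psi_{t-1}(q_t)-\psi_{t-1}(q_{t-1})+2\eta.
\]
Together, these show that $\sigma_tf(w_t)-\psi_t(q_t)$ increases by at most $2\eta$ at each step.
It is zero at $t=0$, so
\[
    \sigma_Tf(w_T)\le\psi_T(x^\star)+(2T+1)\eta\le\sigma_Tf^\star+5LD^2.
\]
Dividing by $\sigma_T\ge T^2/2$ gives $f(w_T)-f^\star\le10LD^2/T^2\le\eps$.
\end{proof}

\end{document}
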